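# Byzantine-Robust Federated Conformal Prediction: Minimality Among All Valid Rules and the Exact Coverage–Size Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated retrieval-augmented generation, $K$ nodes score candidate answers from their own documents. A hub turns the scores into a set that should contain the correct answer with a prescribed probability. Up to $A$ nodes may lie, both in calibration and at the query. Dubey, Guha and Huo (2026) gave a valid rule for this problem. They proved it smallest among rules that keep every answer a possible honest average would keep. That requirement is stronger than validity, and it lets the liars enlarge the set even when all honest nodes agree.

We remove the requirement and compare against all valid rules. First, we prove pointwise minimality from validity alone. Second, we determine the best coverage compatible with a bound on set size in terms of honest disagreement. The formula is exact for every $K$, $A$, calibration size and symmetric seminorm of disagreement: the nominal error rate is multiplied by the size of an optimal constant-weight binary code. The smallest multiplier is $\lfloor (K-A)/(K-2A)\rfloor$ when $K>2A$. Third, for $K>3A$, reports in an interval of length $D$ and honest range $R$, the least possible excess over the honest cutoff is exactly $\frac{2A}{K-A}\min\{D,2R\}$. The earlier upper bound was $\frac{2A}{K-A}D$. One linear-time rule attains the optimum without knowing $R$ or $D$.

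## 1 Introduction

When document collections cannot be merged, their owners can still answer questions together. Each owner, or *node*, scores the candidate answers, and a hub combines the scores. Split conformal prediction then gives a set of answers with guaranteed coverage, using a cutoff learned from calibration questions (Vovk et al., 2005; Lei et al., 2018).

The difficulty is that some nodes may be *Byzantine* and send any scores they like. They can do two kinds of harm. Low calibration scores followed by high query scores remove the correct answer. The opposite pattern fills the set with wrong answers.

Earlier Byzantine-robust conformal methods protect calibration but not the query (Kang et al., 2024; Lari et al., 2026). Dubey, Guha and Huo (2026), abbreviated DGH, treat both phases. Their *fixed-set* rule keeps an answer if the average of some possible honest group would keep it. Their main theorem (Theorem 4.3 there) shows that the rule is valid, and that it is the smallest rule that keeps all such answers. They call this last property *clean-score integrity*.

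Three gaps remain. The minimality theorem does not cover valid rules that lack integrity. The accompanying size bound grows with the range of values a liar can send, however well the honest nodes agree. And the rule searches over exponentially many groups.

We address these gaps by reversing the quantifier. Our *veto* rule drops an answer when some possible honest group rejects it by more than that group's own disagreement. The true honest group has a veto, so the liars cannot inflate the set. The work lies in showing that the vetoes of all the other groups cost little coverage, and that no rule pays less. Our contributions are the following.

1. *Minimality from validity alone.* Restrict fixed-set to groups of exactly $K-A$ nodes. Apart from ties, the result is the smallest valid rule contained in fixed-set. Its trimmed-mean versions are also minimal among all valid rules (Theorem 4.2).
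2. *The exact price of small sets.* For every symmetric seminorm of honest disagreement, we find the largest coverage of any rule whose extra answers are controlled by that seminorm. The veto rule attains it (Theorem 4.3). This is our main result.
3. *The optimal width in linear time.* For $K>3A$, a rule built from two shifted trimmed means attains the minimax width, including its constant (Theorem 4.6). Evaluating fixed-set is NP-complete (Proposition D.1).

By the theorem of DGH, any rule that drops an answer kept by fixed-set gives up exact integrity for the honest mean. For $K>3A$ our linear-time rule keeps it exactly for the honest trimmed mean, and approximately for the honest mean.

## 2 Problem formulation

We use the model of DGH.

**Nodes and scores.** There are $K$ nodes, a finite answer set and a declared budget $0\le A<K$. Put
$$h=K-A,\qquad b=\max\{K-2A,\,0\}.$$
A *quorum* is a set of exactly $h$ nodes. An unknown set $\mathcal H$ of at least $h$ nodes is honest in both phases. Each honest node has a *clean score* $s_i(x,y)\in\mathbb R$, fixed before calibration, with low values marking plausible answers. The examples $Z_j=(X_j,Y_j)$, $j\le n+1$, are exchangeable, and the last one is the query.

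For a vector $u$ indexed by nodes, $u_H$ is its restriction to $H$ and $\bar u_H$ is the mean of that restriction. The vector of clean scores is $s(x,y)$.

**Reports.** The hub receives $v_j\in\mathbb R^K$ for the correct answer to calibration question $j$, and $w\in\mathbb R^K$ for a candidate $y$ at the query $x$. With $V=(v_1,\dots,v_n)$, the pair $(V,w)$ is the *transcript*.

An honest report is a fixed function of the clean score, called a *channel*. Its error lies in $[-\rho^-_{\rm cal},\rho^+_{\rm cal}]$ in calibration and in $[-\rho^-_{\rm qry},\rho^+_{\rm qry}]$ at the query. Write
$$g_\rho=\rho^-_{\rm cal}+\rho^+_{\rm qry},\qquad \rho=g_\rho+\rho^+_{\rm cal}+\rho^-_{\rm qry}.$$
Reports are *exact* if $\rho=0$. Byzantine reports are arbitrary and may depend on all the data.

**The oracle.** Fix a rank $1\le k\le n$ and put $\alpha_k=(n+1-k)/(n+1)$. Let $\operatorname{os}_k$ denote the $k$th smallest value over $j=1,\dots,n$. The *honest-mean oracle* keeps $y$ when
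$$\bar s_{\mathcal H}(x,y)\le T^\circ:=\operatorname{os}_k\bar s_{\mathcal H}(Z_j).$$

**Rules.** A *rule* $\mathcal C$ keeps a candidate with probability $\phi(V,w)$. Here $\phi$ is any measurable function, and it may use $A$ and the error bounds. An inclusion $\mathcal C(x)\subseteq S$ means that candidates outside $S$ are kept with probability zero.

The *coverage* of $\mathcal C$ is the infimum of $\mathbb P\{Y_{n+1}\in\mathcal C(X_{n+1})\}$ over honest sets, clean scores, channels, exchangeable laws and Byzantine strategies. The rule is *valid* if its coverage is at least $k/(n+1)$.

**Size certificates.** A *disagreement measure* is a seminorm $\omega$ on $\mathbb R^h$ that is invariant under permutations and vanishes on constant vectors. Examples are multiples of the range, the standard deviation (with divisor $h$) and the mean absolute deviation.

A rule has the *$\omega$-certificate* if, for every sample, all Byzantine reports and every quorum $H\subseteq\mathcal H$, each kept answer $y$ satisfies
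$$\bar s_H(x,y)-\omega\bigl(s_H(x,y)\bigr)\le \operatorname{os}_k\bigl\{\bar s_H(Z_j)+\omega\bigl(s_H(Z_j)\bigr)\bigr\}+\rho. \tag{1}$$
Only honest scores appear in (1). When the honest nodes agree and reports are exact, it says that the rule adds nothing to the oracle.

**Problem statement.** We ask which valid rules cannot be made smaller, and how much coverage a rule with a given certificate can have.

## 3 Proposed method: trimmed support and quorum vetoes

### 3.1 Trimmed fixed-set and its sorted relaxation

The rule $\mathcal C^{\rm fs}$ of DGH keeps $y$ if $\bar w_H\le\operatorname{os}_k\bar v_{j,H}+g_\rho$ for some $H$ with $|H|\ge h$.

Let $0\le d\le A$ and $2d<h$. For $u\in\mathbb R^h$, let $f_d(u)$ be the mean left after removing the $d$ largest and $d$ smallest entries. A quorum $H$ *supports* $y$ if
$$f_d(w_H)\le\operatorname{os}_k f_d(v_{j,H})+g_\rho. \tag{2}$$
The *trimmed fixed-set rule* $\mathcal C^{(d)}$ keeps the answers that some quorum supports.

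For $K>3A$ there is a relaxation with no search. Sort $u\in\mathbb R^K$ increasingly and define
$$L(u)=\frac1{K-3A}\sum_{i=A+1}^{K-2A}u_{(i)},\qquad U(u)=\frac1{K-3A}\sum_{i=2A+1}^{K-A}u_{(i)}.$$
The *sorted rule* $\mathcal C^{\rm sort}$ keeps $y$ when
$$L(w)\le\operatorname{os}_kU(v_j)+g_\rho. \tag{3}$$

### 3.2 The veto rule

Let $\operatorname{top}_m$ and $\operatorname{bot}_m$ be the means of the $m$ largest and the $m$ smallest entries of a vector. For $1\le m\le h$, a quorum $H$ *vetoes* $y$ if
$$\operatorname{bot}_m(w_H)>\operatorname{os}_k\operatorname{top}_m(v_{j,H})+g_\rho. \tag{4}$$
The rule $\mathcal C^{\rm veto}_m$ keeps the answers that no quorum vetoes. Raising $m$ makes vetoes easier and sets smaller.

**Worked example.** Let $K=16$, $A=2$ and $n=k=9$, with exact reports in $[0,1]$. All 14 honest nodes score every calibration answer $0.5$, and they score four candidates $0.40$, $0.55$, $0.60$ and $0.65$. The two liars send $1$ in calibration and $0$ at the query.

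A quorum containing both liars has cutoff $8/14$, and query mean $12t/14$ for a candidate with honest score $t$. Fixed-set therefore keeps every $t\le2/3$, which is all four answers. The sorted rule computes $U(v_j)=0.5$ and $L(w)=t$. Like the oracle, it keeps only the first answer.

**Choosing a rule.** For $K>3A$, the sorted rule takes $O(nK)$ operations to calibrate and $O(K)$ per candidate, using linear-time selection. The rule $\mathcal C^{(A)}$ refines it when enumeration is affordable. For $2A<K\le3A$, the rule $\mathcal C_1^{\rm veto}$ applies, with the rank adjusted as in Corollary 4.4.

## 4 Theoretical guarantees: coverage, minimality, and optimal size

The statements below hold for every $n$ and $k$. Appendix C proves them.

### 4.1 A packing number controls the vetoes

For $1\le m\le b$, let $N_m$ be the largest number of $b$-element subsets of an $h$-element set in which any two share fewer than $m$ elements. This is the largest size of a binary code with length $h$, constant weight $b$ and distance at least $2(b-m+1)$ (Brouwer et al., 1990). For $m>b$, put $N_m=\infty$.

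**Theorem 4.1 (Hierarchy and coverage).**

1. For every honest quorum $H$,
$$\bigl\{y: f_d(s_H(x,y))\le\operatorname{os}_kf_d(s_H(Z_j))\bigr\}\subseteq\mathcal C^{(d)}(x).$$
Hence $\mathcal C^{(d)}$ is valid.
2. On every transcript, $\mathcal C^{(0)}\subseteq\mathcal C^{\rm fs}$. If $K>3A$, then $\mathcal C^{(A)}\subseteq\mathcal C^{\rm sort}\subseteq\mathcal C^{\rm veto}_{K-3A}$.
3. For $1\le m\le b$, the rule $\mathcal C^{\rm veto}_m$ misses the correct answer only on an event that is determined by the clean scores and has probability at most $N_m\alpha_k$.

Although $\binom KA$ quorums hold a veto, the error rate grows by at most the factor $N_m$. When two groups share $m$ honest nodes, one cutoff accounts for the vetoes of both.

### 4.2 Minimality does not need integrity

**Theorem 4.2 (Minimality among all valid rules).** Let $\mathcal C$ be any rule with $\mathcal C\subseteq\mathcal C^{(d)}$ on every transcript. For $d=0$, it suffices that $\mathcal C\subseteq\mathcal C^{\rm fs}$.

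1. Suppose $\mathcal C$ is valid, and a quorum $H$ supports $y$ at $(V,w)$. If the $k$th and $(k+1)$th smallest of the $n+1$ numbers
$$f_d(v_{1,H})+g_\rho,\ \dots,\ f_d(v_{n,H})+g_\rho,\ f_d(w_H)$$
differ, then $\mathcal C$ keeps $y$ with probability one.
2. Suppose only that $\mathcal C$ has coverage at least $k/(n+1)$ for i.i.d. examples. Then $\mathcal C^{(d)}\subseteq\mathcal C$ at Lebesgue-almost every transcript.

In the theorem of DGH, a competitor is required to keep every supported answer. Here that behavior follows from coverage. Part 2 shows that assuming independent examples does not allow a smaller rule.

Different values of $d$ give different minimal rules, so minimality alone does not choose among them. The next result compares rules that need not be nested.

### 4.3 The veto rule attains the exact frontier

Let $e_i\in\mathbb R^h$ have $i$ ones and $h-i$ zeros. For a disagreement measure $\omega$, define
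$$m(\omega)=\min\{\,1\le i\le h:\ \omega(e_i)\ge1-i/h\,\}.$$
The minimum exists because $i=h$ qualifies.

**Theorem 4.3 (Exact coverage–size frontier).** For all $0\le A<K$ and every disagreement measure $\omega$, the largest coverage of a rule with the $\omega$-certificate is
$$\max\bigl\{0,\ 1-N_{m(\omega)}\,\alpha_k\bigr\}.$$
The rule $\mathcal C^{\rm veto}_{m(\omega)}$ has the certificate and attains this coverage.

The competitors may be randomized and need not be symmetric or monotone. The attack that limits them is simple. Honest scores are $0$ or $1$, and the liars send one constant in calibration and another at the query.

For example, take $K=16$, $A=2$, $\alpha_k=0.1$ and $\omega=c\cdot\text{range}$. Here $N_{10}=1$, $N_{11}=7$ and $N_{12}=91$. The best coverage is $0.9$ for $c\ge4/14$, is $0.3$ for $3/14\le c<4/14$, and is zero for smaller $c$.

**Corollary 4.4 (Three regimes).**

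1. A valid rule with the $\omega$-certificate exists if and only if $K>3A$ and $\omega\ge\omega^*$ pointwise, where
$$\omega^*(u)=\max_{|M|=K-3A}|\bar u_M-\bar u|.$$
Both $\mathcal C^{\rm sort}$ and $\mathcal C^{(A)}$ have all these certificates at once. For $c$ times the range, the condition is $c\ge 2A/(K-A)$. For $c$ times the standard deviation, it is $c\ge\sqrt{2A/(K-3A)}$.
2. If $K>2A$, the best coverage compatible with any certificate is $\max\{0,1-q\alpha_k\}$, where
$$q=\Bigl\lfloor\frac{K-A}{K-2A}\Bigr\rfloor.$$
The rule $\mathcal C^{\rm veto}_1$ attains it. It therefore has coverage at least $1-\alpha$ at rank $k=\lceil(n+1)(1-\alpha/q)\rceil$, provided $k\le n$.
3. If $K\le2A$, every rule with a certificate has coverage zero.

DGH also analyze a $p$-value merger with a parameter $\ell$, which divides the level by $(K-A)/\ell$. For $\ell>K-2A$ the liars can block all its rejections, so its best usable divisor is $(K-A)/(K-2A)$. Part 2 lowers this to its integer part, which is optimal. At $K=16$ and $A=5$, the divisor falls from $11/6$ to $1$.

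The obstruction remains when examples are independent and the certificate is required only with high probability.

**Proposition 4.5 (Violations are frequent).** Let reports be exact, let $N\le N_{m(\omega)}$ be a positive integer, and let $0<\beta\le1/N$. Suppose $\mathcal C$ has coverage at least $1-\alpha$ for i.i.d. examples. Then in some i.i.d. instance, each wrong answer both violates (1) and is kept by $\mathcal C$ with probability at least
$$1-\frac{\alpha}{N\beta}-\mathbb P\{\operatorname{Bin}(n,\beta)>n-k\}.$$

Suppose $N_{m(\omega)}\ge2$, $\alpha\le1/2$ and $k=\lceil(n+1)(1-\alpha)\rceil$. With $N=2$ and $\beta=\alpha-n^{-1/3}$, this bound tends to $1/2$ as $n\to\infty$.

### 4.4 Honest disagreement sets the optimal width

DGH measure size by a single *width*: how far above $T^\circ$ the honest mean of a kept answer can lie. For $K>3A$ and reports in an interval of length $D$, their bound is $2AD/(K-A)+\rho$.

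**Theorem 4.6 (Minimax width).** Let $R$ and $\sigma$ bound the range and the standard deviation of the honest clean scores, on each calibration example and at $(x,y)$.

1. Let $K>3A$. If $\mathcal C^{\rm sort}$ keeps $y$, then
$$\bar s_{\mathcal H}(x,y)\le T^\circ+\rho+\min\Bigl\{\frac{4AR}{K-A},\ \ 2\sigma\sqrt{\frac{2A}{K-3A}},\ \ \frac{2AD}{K-A}\Bigr\}.$$
The last term applies when the reports of both phases lie in one interval of length $D$. Conversely, $\mathcal C^{\rm sort}$ keeps $y$ whenever $\bar s_{\mathcal H}(x,y)\le T^\circ-2AR/(K-A)$.
2. Restrict the model to exact reports in $[0,D]$, and fix $0\le R\le D$. Let $W^*$ be the least $W\ge0$ for which some valid rule drops $y$ whenever the range bound $R$ holds and $\bar s_{\mathcal H}(x,y)>T^\circ+W$. Then
$$W^*=\begin{cases}\dfrac{2A}{K-A}\min\{D,2R\},&K>3A,\\[2mm] D,&K\le3A.\end{cases}$$

In part 2 the competitors may know $R$, but they must stay valid when the range bound fails.

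For $K>3A$, the new width is never larger than that of DGH on a common report interval. It is strictly smaller when $A\ge1$ and $R<D/2$, and it stays finite for unbounded reports.

The gain comes from the rule and not only from its analysis. Let the honest nodes all score $0$ in calibration and $AD/(K-2A)$ at the query, while $A$ liars send $D$ and then $0$. Fixed-set keeps this candidate, although $R=0$ and $W^*=0$.

For $K\le3A$, no valid rule has a nontrivial width at the oracle's own rank. This is why Corollary 4.4 raises the rank in that regime.

## 5 Discussion and conclusion

When fewer than a third of the nodes can lie, full coverage costs a width proportional to honest disagreement, and a linear-time rule achieves the best constant. Between a third and a half, the error level must also be divided by the integer $q$. At a half or more, no size certificate is compatible with positive coverage.

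The results have three limits. Theorem 4.2 and part 2 of Theorem 4.6 use calibration lies that depend on the query, which the model permits; Theorem 4.3 and Proposition 4.5 do not. For $m>K-3A$, we evaluate the veto rule only by enumeration. Finally, the optimality is in the worst case over attacks. Fixed-set can be smaller on particular transcripts, and we report no experiments.

## Appendix roadmap

Appendix A places the results in the literature. Appendix B proves two deterministic lemmas, Appendix C proves the statements of Section 4, and Appendix D treats computation.

## A Related work and novelty boundary

**Fixed-set inference.** The model, the padding $g_\rho$ and the use of one group in both phases are due to DGH. They observe that $\mathcal C^{(0)}$ is valid, and that low calibration reports followed by high query reports reduce fixed-set to the honest comparison. We use that reduction in Theorem 4.2. Their guarded trimmed mean can exploit a declared bound on the honest range, but its coverage guarantee then depends on that bound. Ours does not.

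**Robust conformal prediction.** Calibrating on upper score bounds and querying with lower ones is standard (Gendler et al., 2022; Zargarbashi et al., 2024). The sorted rule is of this type.

**Admissibility and merging.** Wang and Owen (2019) prove admissibility, among monotone tests, of partial-conjunction tests that maximize over subsets. Theorem 4.2 is an analogue. It needs no monotonicity because the liars see the data. Counting exceptional points among $n+1$ exchangeable ones is the method of Barber et al. (2021). Testing a rule on random orderings of a fixed sample is also standard (see Tibshirani et al., 2026).

**Robust averaging.** Trimming and the threshold $K>3A$ are classical in approximate agreement (Dolev et al., 1986). That threshold and the ratio $2A/(K-A)$ also occur in the lower bounds for averaging agreement of El-Mhamdi et al. (2021). The quantity $\omega^*$ is the scalar resilience of Steinhardt et al. (2018). The greedy selection below is the one used in the Vitali covering lemma.

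To our knowledge, the veto rule, the exact frontier and the minimax width are new.

## B Elementary facts

The functions $f_d$, $L$, $U$, $\operatorname{top}_m$, $\operatorname{bot}_m$ and $\operatorname{os}_k$ are nondecreasing in each argument and commute with adding a constant. Also, $\operatorname{top}_m$ and $\operatorname{bot}_m$ are the maximum and minimum of the means over $m$-element subsets. Hence, for $|G|\ge m$,
$$G\subseteq H\ \Longrightarrow\ \operatorname{top}_m(u_G)\le\operatorname{top}_m(u_H),\quad \operatorname{bot}_m(u_G)\ge\operatorname{bot}_m(u_H), \tag{5}$$
$$|G\cap G'|\ge m\ \Longrightarrow\ \operatorname{bot}_m(u_G)\le\operatorname{top}_m(u_{G'}). \tag{6}$$

**Lemma B.1.** Let $m=K-3A\ge1$. For every $u\in\mathbb R^K$ and every quorum $H$,
$$\operatorname{bot}_m(u_H)\le L(u)\le f_A(u_H)\le U(u)\le\operatorname{top}_m(u_H).$$

*Proof.* Removing $A$ entries gives $u_{(i)}\le(u_H)_{(i)}\le u_{(i+A)}$ for $1\le i\le h$. Average the right inequality over $1\le i\le m$. Average both over $A<i\le A+m$. Average the left one over $2A<i\le h$. ∎

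**Lemma B.2.** If a disagreement measure satisfies $\omega(e_m)\ge1-m/h$, then for all $u\in\mathbb R^h$,
$$\bar u-\omega(u)\le\operatorname{bot}_m(u)\le\operatorname{top}_m(u)\le\bar u+\omega(u).$$

*Proof.* The case $m=h$ is immediate. Otherwise fix $M$ with $|M|=m$, and average $u$ over all permutations that preserve $M$. The resulting vector $u'$ equals $\bar u_M$ on $M$ and $\bar u_{M^c}$ elsewhere. By convexity and permutation invariance, $\omega(u)\ge\omega(u')$. Adding a constant does not change $\omega$, so
$$\omega(u')=|\bar u_M-\bar u_{M^c}|\,\omega(e_m)\ge(1-m/h)\,|\bar u_M-\bar u_{M^c}|=|\bar u_M-\bar u|.\qquad∎$$

For $1\le m<h$, the vector $e_m$ has range $1$ and standard deviation $\sqrt{m(h-m)}/h$. The lemma therefore gives, for $|M|=m$,
$$|\bar u_M-\bar u|\le\min\Bigl\{\frac{h-m}{h}\operatorname{range}(u),\ \sqrt{\frac{h-m}{m}}\operatorname{sd}(u)\Bigr\}. \tag{7}$$

## C Proofs of coverage, minimality, and optimal size

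Put $r=n+1-k$. The *adverse channels* subtract $\rho^-_{\rm cal}$ from each calibration score and add $\rho^+_{\rm qry}$ to each query score. In the constructions, $n+1$ distinct questions in uniformly random order give an exchangeable sample. Since the questions are distinct, any array of clean scores comes from fixed score functions.

### C.1 Proof of Theorem 4.1

*Part 1.* For an honest quorum $H$,
$$f_d(w_H)\le f_d(s_H(x,y))+\rho^+_{\rm qry},\qquad f_d(s_H(Z_j))\le f_d(v_{j,H})+\rho^-_{\rm cal}.$$
These give the inclusion. The $n+1$ numbers $f_d(s_H(Z_j))$ are exchangeable. By the usual rank bound, the last is at most the $k$th smallest of the others with probability at least $k/(n+1)$.

*Part 2.* The first inclusion holds by definition. By Lemma B.1, inequality (2) with $d=A$ implies (3). By the same lemma, (3) rules out (4) for every quorum when $m=K-3A$.

*Part 3.* Fix an honest quorum $H_0$ and write $u_j=s_{H_0}(Z_j)$ for $j\le n+1$. Call the $b$-element subsets of $H_0$ *blocks*. For a block $G$, let $\tau(G)$ be the $k$th smallest of all $n+1$ numbers $\operatorname{top}_m(u_{j,G})$. Define
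$$J=\{\,j\le n+1:\ \operatorname{bot}_m(u_{j,G})>\tau(G)\text{ for some block }G\,\}.$$

*Step 1: a miss implies $n+1\in J$.* Suppose a quorum $H$ vetoes $Y_{n+1}$. Since $|H\cap H_0|\ge2h-K=b$, it contains a block $G$. By (5), inequality (4) also holds with $G$ in place of $H$. All nodes of $G$ are honest, so
$$\operatorname{bot}_m(u_{n+1,G})\ge\operatorname{bot}_m(w_G)-\rho^+_{\rm qry}>\operatorname{os}_k\operatorname{top}_m(v_{j,G})+\rho^-_{\rm cal}\ge\operatorname{os}_k\operatorname{top}_m(u_{j,G})\ge\tau(G).$$
The last inequality holds because adding a number to a list cannot raise its $k$th smallest value.

*Step 2: $|J|\le N_mr$.* Go through the blocks in nondecreasing order of $\tau$. Select a block if it shares fewer than $m$ nodes with each block already selected. This gives blocks $G_1,\dots,G_p$ with $p\le N_m$. For every block $G$, some selected block $G_t$ satisfies
$$|G\cap G_t|\ge m\qquad\text{and}\qquad\tau(G_t)\le\tau(G).$$
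If $G$ was selected, take $G_t=G$ and use $b\ge m$. Otherwise take a block that prevented its selection.

Now let $j\in J$, with witness $G$. By (6),
$$\operatorname{top}_m(u_{j,G_t})\ge\operatorname{bot}_m(u_{j,G})>\tau(G)\ge\tau(G_t).$$
For each $t$, at most $r$ indices $j$ satisfy $\operatorname{top}_m(u_{j,G_t})>\tau(G_t)$. Hence $|J|\le pr\le N_mr$.

*Step 3: exchangeability.* The set $J$ depends only on clean scores, and permuting the examples permutes $J$ in the same way. Thus $\mathbb P\{n+1\in J\}=\mathbb E|J|/(n+1)\le N_m\alpha_k$. ∎

### C.2 Proof of Theorem 4.2

Let the quorum $H$ be the honest set, and use the adverse channels. Then $H$ supports the correct answer exactly on the event
$$E=\bigl\{f_d(s_H(Z_{n+1}))\le\operatorname{os}_kf_d(s_H(Z_j))\bigr\}.$$

Outside $E$, let the liars report the smallest honest report on each calibration example and the largest honest report at the query. The honest reports are then the $h$ largest entries of each $v_j$ and the $h$ smallest entries of $w$. Every quorum $H'$ therefore has
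$$f_d(v_{j,H'})\le f_d(v_{j,H}),\qquad f_d(w_{H'})\ge f_d(w_H).$$
For $d=0$, the same holds for the means of larger groups. So no group supports the correct answer, and $\mathcal C$ misses it whenever $E$ fails.

*Part 1.* Given $(V,w)$ and its supporting quorum $H$, take $n+1$ questions in random order. Give their correct answers the clean score vectors
$$v_{1,H}+\rho^-_{\rm cal}\mathbf 1,\ \dots,\ v_{n,H}+\rho^-_{\rm cal}\mathbf 1,\ w_H-\rho^+_{\rm qry}\mathbf 1.$$
Their $f_d$-values are the numbers in the statement, minus $\rho^+_{\rm qry}$. The $k$th and $(k+1)$th smallest differ, so $\mathbb P(E)=k/(n+1)$.

The listed order belongs to $E$. On that order, let the liars send their entries of $(V,w)$, so that the hub sees exactly $(V,w)$. The probability of covering is then at most
$$\frac k{n+1}-\frac{1-\phi(V,w)}{(n+1)!}.$$
Validity forces $\phi(V,w)=1$.

*Part 2.* Let the clean vectors be i.i.d. standard Gaussian in $\mathbb R^H$. For such a vector, $f_d(u)=\bar u+f_d(u-\bar u\mathbf 1)$ is a sum of independent terms, the first of which has a density. Ties thus have probability zero, and $\mathbb P(E)=k/(n+1)$.

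On $E$, let the liars send independent standard Gaussians. Coverage at least $k/(n+1)$ forces $\phi=1$ almost surely on $E$. Restricted to $E$, the transcript has a positive density on the whole region where $H$ supports the candidate. Hence $\phi=1$ almost everywhere on that region. Take the union over the finitely many quorums. ∎

### C.3 Proof of Theorem 4.3

Write $m=m(\omega)$.

*Attainment.* If $\mathcal C^{\rm veto}_m$ keeps $y$, no honest quorum $H$ vetoes it. The error bounds then give
$$\operatorname{bot}_m(s_H(x,y))\le\operatorname{os}_k\operatorname{top}_m(s_H(Z_j))+\rho.$$
Lemma B.2 turns this into (1). Theorem 4.1 gives the claimed coverage when $m\le b$. When $m>b$, the claimed coverage is zero.

*No rule does better.* Let a quorum $H_0$ be honest and let the other $A$ nodes lie. If $m\le b$, put $N=N_m$ and choose blocks $G_1,\dots,G_N\subseteq H_0$ whose pairwise intersections have fewer than $m$ nodes. If $m>b$, put $N=n+1$ and repeat one block $N$ times, which gives the same intersection bound.

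Fix a set $B$ of $h-b\le A$ liars. Each $H_t=G_t\cup B$ is a quorum.

Take $n+1$ questions in random order. Assign a type $t\in\{1,\dots,N\}$ to $\min\{Nr,n+1\}$ of them, using each type at most $r$ times. On a question of type $t$, the correct answer has clean score $1$ on $G_t$ and $0$ on the rest of $H_0$. On an untyped question it has clean score $0$ throughout. Use the adverse channels. The liars always report $-\rho^-_{\rm cal}$ in calibration and $1+\rho^+_{\rm qry}$ at the query.

Suppose the query has type $t$. The same transcript arises in a second instance, in which $H_t$ is honest. Its channels add $\rho^+_{\rm cal}$ in calibration and subtract $\rho^-_{\rm qry}$ at the query. In that instance the clean query vector is constant, so the left side of (1) equals
$$1+\rho^+_{\rm qry}+\rho^-_{\rm qry}.$$

At least $n-(r-1)=k$ calibration questions are not of type $t$. On each of them, the clean vector of $H_t$ is a permutation of $e_i-(\rho^-_{\rm cal}+\rho^+_{\rm cal})\mathbf 1$ for some $0\le i<m$. The definition of $m(\omega)$ gives $i/h+\omega(e_i)<1$. The right side of (1) is therefore strictly less than
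$$1-\rho^-_{\rm cal}-\rho^+_{\rm cal}+\rho=1+\rho^+_{\rm qry}+\rho^-_{\rm qry}.$$

So (1) fails in the second instance, and any rule with the certificate has $\phi=0$ on this transcript. In the first instance, the rule thus misses the correct answer whenever the query has a type. That event has probability $\min\{N\alpha_k,1\}$. ∎

### C.4 Proof of Corollary 4.4

If $K\le2A$, then $b=0$ and every $N_m$ is infinite. This is part 3.

Let $K>2A$. The smallest intersection of two blocks has size $\max\{2b-h,0\}=\max\{K-3A,0\}$. Hence $N_m=1$ exactly when $m\le K-3A$. By Theorem 4.3, a valid rule with the $\omega$-certificate exists exactly when $m(\omega)\le K-3A$.

In that case Lemma B.2 gives $\omega\ge\omega^*$, since $\operatorname{top}_m$ is nonincreasing and $\operatorname{bot}_m$ is nondecreasing in $m$. Conversely, $\omega\ge\omega^*$ implies $\omega(e_{K-3A})\ge1-(K-3A)/h$, so $m(\omega)\le K-3A$. Evaluating the range and the standard deviation at $e_{K-3A}$ shows that the two constants are necessary, and (7) shows that they suffice.

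The rule $\mathcal C^{\rm veto}_{K-3A}$ has the $\omega^*$-certificate by the attainment argument of C.3. Theorem 4.1 passes it to $\mathcal C^{\rm sort}$ and $\mathcal C^{(A)}$, which proves part 1.

Finally, $N_m\ge N_1=\lfloor h/b\rfloor=q$ for all $m$, and $m(\omega)=1$ when $\omega$ is the range. This proves part 2. ∎

### C.5 Proof of Proposition 4.5

Use $N$ blocks, with the scores and lies of C.3. Draw questions independently, giving each type probability $\beta$. A query of type $t$ produces a fixed report vector $w^t$, equal to $1$ on $H_t$. The query type is independent of $V$, so
$$\alpha\ge\beta\sum_{t=1}^N\mathbb E\bigl[1-\phi(V,w^t)\bigr].$$
Some $t$ therefore has $\mathbb E\,\phi(V,w^t)\ge1-\alpha/(N\beta)$.

Now let $H_t$ be honest. Every node scores correct answers as it did in calibration above, and scores every wrong answer according to $w^t$. The law of $V$ is unchanged. As in C.3, each wrong answer violates (1) whenever at most $n-k$ calibration questions have type $t$. The number of such questions is $\operatorname{Bin}(n,\beta)$, and a union bound completes the proof. ∎

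### C.6 Proof of Theorem 4.6

*Part 1.* Put $m=K-3A$, so that $h-m=2A$. Let $H$ be a uniformly random quorum inside $\mathcal H$. For any $u$,
$$\mathbb E\,\bar u_H=\bar u_{\mathcal H},\qquad \operatorname{range}(u_H)\le\operatorname{range}(u_{\mathcal H}),\qquad \mathbb E\operatorname{sd}(u_H)\le\operatorname{sd}(u_{\mathcal H}).$$
The last bound follows from Jensen's inequality and $\operatorname{sd}(u_H)^2\le h^{-1}\sum_{i\in H}(u_i-\bar u_{\mathcal H})^2$.

Set $\eta=\min\{2AR/h,\ \sigma\sqrt{2A/m}\}$. Apply Lemma B.1, pass to clean scores, use (7) and average over $H$. This gives
$$L(w)\ge\bar s_{\mathcal H}(x,y)-\eta-\rho^-_{\rm qry},\qquad U(v_j)\le\bar s_{\mathcal H}(Z_j)+\eta+\rho^+_{\rm cal}.$$
Together with (3), these yield the width $2\eta+\rho$.

For the third term, translate the report interval to $[0,D]$. Lemma B.1 gives $h\bar w_H\le mL(w)+2AD$ and $h\bar v_{j,H}\ge mU(v_j)$. Average over $H$, then use (3) and $m\le h$:
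$$\bar w_{\mathcal H}\le\operatorname{os}_k\bar v_{j,\mathcal H}+g_\rho+2AD/h.$$
Passing to clean scores replaces $g_\rho$ by $\rho$.

For the converse, note that $\operatorname{bot}_{h-A}\le f_A\le\operatorname{top}_{h-A}$. By (7), $|f_A(u)-\bar u|\le(A/h)\operatorname{range}(u)$. Lemma B.1 and averaging now give
$$L(w)\le\bar s_{\mathcal H}(x,y)+AR/h+\rho^+_{\rm qry},\qquad U(v_j)\ge\bar s_{\mathcal H}(Z_j)-AR/h-\rho^-_{\rm cal}.$$
So (3) holds whenever $\bar s_{\mathcal H}(x,y)\le T^\circ-2AR/h$.

*Part 2.* For $K>3A$, part 1 gives the upper bound. For $K\le3A$, the rule that keeps everything has width $D$.

For the lower bounds, let a quorum be honest and let $\mathcal A$ be the set of $A$ liars. Take, in random order, $r$ questions of type 1, $\min\{r,k\}$ of type 2, and the rest untyped. We show that any smaller width forces a miss on every typed query. Such a query has probability at least $(r+1)/(n+1)>\alpha_k$, which contradicts validity. As before, a query of type $t$ leaves at least $k$ calibration questions that are not of type $t$.

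Suppose $K>3A$. Put $\delta=\min\{R,D/2\}$ and measure scores from the midpoint $D/2$. Split the honest nodes into $M$, $B_1$ and $B_2$, of sizes $K-3A$, $A$ and $A$. Give the correct answer these scores:

| Question | $B_1$ | $M$ | $B_2$ |
|---|---|---|---|
| type 1 | $\delta$ | $0$ | $-\delta$ |
| type 2 | $-\delta$ | $0$ | $\delta$ |
| untyped | $-\delta$ | $-\delta$ | $-\delta$ |

When the query has type $t$, the liars copy $B_t$ in both phases. The quorum $M\cup B_t\cup\mathcal A$ then has range at most $\delta\le R$ on every example. Its query mean is $2A\delta/h$, and its calibration cutoff is at most $-2A\delta/h$. This quorum could be the honest set. A rule with width below $4A\delta/h=\frac{2A}{K-A}\min\{D,2R\}$ must therefore drop the answer.

Suppose $K\le3A$. Then $2b\le h$, so there are disjoint blocks $G_1$ and $G_2$, possibly empty. On type $t$, the correct answer has score $D$ on $G_t$. All its other honest scores are $0$. When the query has type $t$, the liars report $D$ on questions of that type and $0$ on the others. The quorum formed by $G_t$ and $h-b$ liars is then unanimous on every example, with query score $D$ and cutoff $0$. A rule with width below $D$ must drop the answer. ∎

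## D The cost of evaluating fixed-set

**Proposition D.1.** Fix a rational $\alpha\in(0,1)$ and let $k=\lceil(n+1)(1-\alpha)\rceil$. Given $A$ and exact rational reports in $[0,1]$, deciding whether $\mathcal C^{\rm fs}$ keeps a candidate is NP-complete, even when $K>3A$.

*Proof.* A supporting group can be checked in polynomial time. For hardness we reduce from vertex cover (Karp, 1972). Given a graph with $r\ge1$ edges and a bound $A\ge1$, add isolated vertices until the number of vertices $K$ exceeds $3A$. Set $n+1=\lceil r/\alpha\rceil$, so that $n+1-k=r$ and $n\ge r$.

For each edge, form a calibration vector that is $0$ at its two endpoints and $1$ elsewhere. Let the other $n-r$ vectors be zero, and let $w=(1-1/h)\mathbf 1$.

A group $H$ with $|H|\ge h$ keeps the candidate exactly when at least $r$ vectors have $H$-mean at least $1-1/h$. The zero vectors do not. An edge with $i$ endpoints in $H$ has mean $1-i/|H|$. Since $h\le|H|<2h$, this reaches $1-1/h$ exactly when $i\le1$. The candidate is thus kept exactly when the graph has an independent set of size at least $K-A$, that is, a vertex cover of size at most $A$. ∎
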